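# A SHORT PROOF OF THE QUADRATIC EXPANSIONS IN OPTIMAL INVESTMENT UNDER SEMIMARTINGALE PERTURBATIONS, WITH A CORRECTED HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Mostovyi and Sîrbu on second-order expansions of the primal and dual value functions when stock returns are perturbed by a semimartingale with jumps. A wealth process and a deflator are expanded to first order only, and two martingale identities supply the second-order terms. For one stock, or for several stocks with a scalar perturbation of the volatility, we need no hypothesis beyond theirs. For a general matrix perturbation we add one integrability condition, which their proof also uses. A two-stock example shows that the theorem, as stated in their 2021 manuscript, is false without it.

*2020 Mathematics Subject Classification.* 91G10, 93E20, 60H30.

*Key words and phrases.* Optimal investment, second-order expansion, duality gap, change of numéraire.

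## 1. Introduction

We revisit the second-order expansion of the value functions $u(x,\varepsilon)$ and $v(y,\varepsilon)$ of optimal investment in a market with returns $R+\varepsilon\widetilde R$. This is the main result of Mostovyi and Sîrbu [MS21, Theorems 4.11 and 4.15]. Both $R$ and $\widetilde R$ may be multidimensional and may jump. The hypotheses on risk aversion, structure, sigma-boundedness and integrability are recalled in Sections 2 and 4.

The statement in [MS21] needs a correction. Let $\phi$ be the matrix through which $\widetilde R$ loads on the martingale part $M$ of $R$. We establish the following.

(a) The theorem holds as stated if $\phi$ is a scalar process times the identity, and so always for one stock. It also holds as stated if $M$ is continuous with uniformly elliptic covariance.

(b) For general $\phi$, the full conclusion holds under one more condition, Assumption 4.4. The proof in [MS21] uses this condition, but it does not follow from the hypotheses made there.

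(c) There is a two-stock model that satisfies all hypotheses of [MS21] and has $u(x,\varepsilon)=\infty$ for every $\varepsilon\ne0$.

All references to [MS21], including (c), concern the manuscript of November 27, 2021. We have not compared it with the journal version.

The proof in [MS21] differentiates primal and dual stochastic exponentials twice, the dual one through implicitly defined coefficients. It then transforms both Hessians and checks that they match. Here nothing stochastic is differentiated twice. We use two exact identities: the candidate wealth process has a known mean once its drift is removed, and so does its product with the candidate deflator. The first identity gives the expected utility. The second shows that the duality gap is, to second order, the mean square of the error in the linearized relation $Y_T=U'(X_T)$. One orthogonal projection removes that error, and both expansions follow together.

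Much of the framework is borrowed. The measure $\mathbb R$, the spaces $\mathcal M^2$ and $\mathcal N^2$, sigma-boundedness, two-sided bounds by conjugacy, and the concavity argument for the optimizers are due to Kramkov and Sîrbu [KS06a], [KS06b]. Perturbations of the market price of risk are treated in [LMŽ18] and [MS19], and perturbations of the numéraire in [Mos20]. Our candidates are those of [MS21], in a different parametrization. Writing a duality gap as a squared residual goes back to Prager and Synge [PS47]; see [GO26] for convex problems and [HKW06] for duality gaps in portfolio choice. We use no lemma of [MS21].

Sections 2 and 3 describe the model and the change of numéraire. The theorems are stated in Section 4 and proved in Section 5. Section 6 contains the counterexample, and the Appendix proves a density lemma.

## 2. The model

We work on $(\Omega,\mathcal F_T,(\mathcal F_t)_{t\in[0,T]},\mathbb P)$ under the usual conditions, with $\mathcal F_0$ trivial. A dot denotes the vector stochastic integral. The *drift* of a special semimartingale is the predictable finite-variation part of its canonical decomposition.

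### 2.1. Parametrization of perturbations

Let $M,M^\perp\in\mathcal H^2_{loc}(\mathbb P)$ be $d$-dimensional, null at zero, and componentwise orthogonal to each other. Put $\kappa=\operatorname{tr}\langle M\rangle$ and write $\langle M\rangle=\Sigma\cdot\kappa$. The returns are

$$R=M+(\Sigma\lambda)\cdot\kappa,\qquad \widetilde R=\phi\cdot M+M^\perp+(\Sigma\zeta)\cdot\kappa,\qquad R^\varepsilon=R+\varepsilon\widetilde R. \tag{1}$$

Here $\lambda,\zeta$ and the matrix $\phi$ are predictable, the integrals exist, and $(\lambda^\top\Sigma\lambda)\cdot\kappa_T<\infty$.

### 2.2. Primal and dual problems

**Assumption 2.1.** The utility $U\in C^2(0,\infty)$ is strictly increasing, and $A(x):=-xU''(x)/U'(x)$ takes values in some interval $[c_1,c_2]\subset(0,\infty)$.

Let $V(y)=\sup_{x>0}(U(x)-xy)$ and $B(y)=-yV''(y)/V'(y)$, so that $B(U'(x))=1/A(x)$. Let $\mathcal X(x,\varepsilon)$ be the set of nonnegative processes $x+\theta\cdot R^\varepsilon$. Let $\mathcal Y(y,\varepsilon)$ be the set of nonnegative processes that start at $y$ and whose product with each element of $\mathcal X(1,\varepsilon)$ is a supermartingale. Define

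$$u(x,\varepsilon)=\sup_{X\in\mathcal X(x,\varepsilon)}\mathbb E[U(X_T)],\qquad v(y,\varepsilon)=\inf_{Y\in\mathcal Y(y,\varepsilon)}\mathbb E[V(Y_T)]. \tag{2}$$

An undefined expectation counts as $-\infty$ in the first problem and as $+\infty$ in the second. The definitions give

$$U(x)\le u(x,\varepsilon)\le v(y,\varepsilon)+xy,\qquad x,y>0. \tag{3}$$

### 2.3. Assumptions on the base model

As in [MS21], the base model has a strictly positive deflator and $v(\cdot,0)<\infty$. Fix $x>0$. By the duality theorems of [KS99] and [Mos15], $y=u_x(x,0)$ exists, and the problems (2) at $\varepsilon=0$ have unique optimizers $X$ and $Y$. They are strictly positive, $XY$ is a martingale, and

$$Y_T=U'(X_T),\qquad u(x,0)=v(y,0)+xy. \tag{4}$$

Write $X=x\mathcal E(P)$ with $P=\pi\cdot R$. Define the measure $\mathbb R$ by $d\mathbb R/d\mathbb P=X_TY_T/(xy)$. Without an argument, $A$ and $B$ mean $A(X_T)$ and $B(Y_T)=1/A$.

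**Assumption 2.2.** We have $Y=y\mathcal E(H)$ with $H=-\lambda\cdot M+\beta\cdot M^\perp+L$. All three terms are in $\mathcal H^2_{loc}(\mathbb P)$, and $L$ is orthogonal to $M$ and $M^\perp$.

## 3. Elements of the change of numéraire

For a semimartingale $Q$ with $\Delta Q>-1$, put $\Gamma_QK=K+[K,Q]$. The inverse of this map is

$$K^Q=K-[K^c,Q^c]-\sum_{s\le\cdot}\frac{\Delta K_s\Delta Q_s}{1+\Delta Q_s}=K-[K,Q^Q].$$

Both maps commute with stochastic integration and fix continuous processes of finite variation. Following [MS21], we write $K^\pi$ for $K^P$. Yor's formula reads

$$\mathcal E(Q)\mathcal E(K)=\mathcal E(Q+\Gamma_QK). \tag{5}$$

The density process of $\mathbb R$ is $Z=\mathcal E(Q)$ with $Q=P+H+[P,H]$. Put $\Gamma=\Gamma_Q=\Gamma_P\Gamma_H=\Gamma_H\Gamma_P$. Since $d(ZW)=Z_-(W_-\,dQ+d\,\Gamma W)$, we obtain Girsanov's theorem in the following form.

> **(G)** A process $W$ has the continuous drift $D$ under $\mathbb R$ if and only if $\Gamma W$ has the drift $D$ under $\mathbb P$.

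Moreover,

$$\Gamma K^\pi=K+[K,H],\qquad \Gamma J^H=J+[J,P],\qquad \Gamma[K^\pi,J^H]=[K,J]. \tag{6}$$

The last identity holds because $\Gamma$ multiplies the jumps of a finite-variation process by $(1+\Delta P)(1+\Delta H)$ and keeps its continuous part.

Let $\mathcal H_0^2$ be the space of square-integrable $\mathbb R$-martingales null at zero. As in [KS06a] and [MS21], $\mathcal M^2$ consists of those $m\in\mathcal H^2_0$ that are trading gains in the numéraire $X$. This means that $Xm$ is an integral with respect to $R$. Since $d(Xm)=X_-(m_-\,dP+d\,\Gamma_Pm)$, we have

$$\mathcal M^2=\{m\in\mathcal H_0^2:\ m=\alpha\cdot R^\pi\text{ for some }\alpha\}.$$

Let $\mathcal N^2$ consist of the elements of $\mathcal H^2_0$ that are strongly orthogonal to $\mathcal M^2$.

## 4. Expansion theorems

### 4.1. Assumptions on the perturbations

The next three assumptions are taken from [MS21]. We omit its bounds on $\nu$ and $\zeta$ and the sigma-boundedness of $(M^\perp)^H$, which we do not need.

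**Assumption 4.1.** The matrix $\Sigma$ is invertible, $\phi$ is bounded, and $\langle M^\perp\rangle=\nu\cdot\langle M\rangle$ for a predictable matrix $\nu$. The process $M$ is quasi-left-continuous, so $\kappa$ is continuous.

**Assumption 4.2.** The processes $R^\pi$, $\widetilde R^\pi$ and $M^H$ are sigma-bounded. That is, the integrals of some strictly positive scalar predictable process $\rho$ with respect to them are locally bounded.

Taking a minimum, we use one $\rho\le1$ for all three. Set

$$g=\zeta+\Sigma^{-1}(\nu\Sigma\beta-\phi\Sigma\lambda),\qquad F=\pi\cdot\widetilde R^\pi,\qquad G=g\cdot M^H.$$

**Assumption 4.3.** We have $(\pi^\top\Sigma\pi)\cdot\kappa_T<\infty$. The processes $F$ and $G$ are well defined and have bounded jumps. For some $c>0$,

$$\mathbb E_{\mathbb R}\big[\exp\big(c(|F_T|+[F]_T+[G]_T)\big)\big]<\infty.$$

For small $\varepsilon$ put $\Psi^\varepsilon=\Sigma^{-1}(I+\varepsilon\phi)^{-1}\Sigma$. The additional hypothesis extends the condition on $g=\Psi^0g$ to $\Psi^\varepsilon g$.

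**Assumption 4.4.** For each $\varepsilon$ near $0$, the process $(\Psi^\varepsilon g)\cdot M^H$ is well defined and has bounded jumps, and its quadratic variation at $T$ has some exponential moment under $\mathbb R$. No uniformity in $\varepsilon$ is required.

**Remark 4.5.** Assumption 4.4 follows from the others in two cases.

1. Suppose $\phi=\psi I$ with $\psi$ scalar, as always when $d=1$. Then $(\Psi^\varepsilon g)\cdot M^H=(1+\varepsilon\psi)^{-1}\cdot G$, with a bounded integrand.
2. Suppose $M$ is continuous and $\phi\Sigma\phi^\top\le c\Sigma$ for a constant $c$, for instance because $\Sigma$ is uniformly elliptic. Then $\Sigma^{-1}\phi\Sigma$ has operator norm at most $\sqrt c$ for the norm $(\theta^\top\Sigma\theta)^{1/2}$. Hence $[(\Psi^\varepsilon g)\cdot M^H]\le4[G]$ for small $\varepsilon$.

The process $h^\varepsilon$ of [MS21, Lemma 5.21] equals $\varepsilon\Psi^\varepsilon g$. That lemma asserts the exponential moment in Assumption 4.4, and [MS21, Lemma 5.22] presupposes the bounded jumps. So the theorem below covers every model in which those two steps are valid.

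### 4.2. Minimization problems

Let $C=(\pi^\top\Sigma g)\cdot\kappa$. The constants $T_1$ and $T_2$ of [MS21] are

$$\begin{aligned}T_1&=-\mathbb E_{\mathbb R}\big[C_T^2+2C_T(F_T-C_T)\big],\\ T_2&=\mathbb E_{\mathbb R}\big[C_T^2-2C_TG_T-2(\pi^\top\phi\Sigma g)\cdot\kappa_T\big].\end{aligned} \tag{7}$$

They are finite by Lemma 5.1. For real $p,q,\varepsilon$, and for $m\in\mathcal M^2$ and $N\in\mathcal N^2$, set

$$\xi=p+m_T+\varepsilon F_T,\qquad \eta=q+N_T-\varepsilon G_T, \tag{8}$$

$$\begin{aligned}\mathcal A(p,\varepsilon;m)&=\mathbb E_{\mathbb R}\big[A\xi^2-2\varepsilon(p+m_T)G_T\big]+\varepsilon^2T_1,\\ \mathcal B(q,\varepsilon;N)&=\mathbb E_{\mathbb R}\big[B\eta^2+2\varepsilon(q+N_T)F_T\big]+\varepsilon^2T_2.\end{aligned} \tag{9}$$

Let $\mathcal A^*(p,\varepsilon)$ and $\mathcal B^*(q,\varepsilon)$ be the minima over $m$ and $N$. These are coercive quadratic problems on Hilbert spaces. Their minimizers are therefore unique and linear in the parameters, and we write them as

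$$\widehat m=pM^x+\frac\varepsilon xM^\varepsilon,\qquad \widehat N=qN^y+\frac\varepsilon yN^\varepsilon.$$

The coefficients of [MS21, (29)–(38)] are

$$a(x,x)=\mathcal A^*(1,0),\quad a(\varepsilon,\varepsilon)=\mathcal A^*(0,x),\quad b(y,y)=\mathcal B^*(1,0),\quad b(\varepsilon,\varepsilon)=\mathcal B^*(0,y),$$

$$\begin{aligned}a(x,\varepsilon)&=\mathbb E_{\mathbb R}\big[\big(A(M_T^\varepsilon+xF_T)-xG_T\big)(1+M_T^x)\big],\\ b(y,\varepsilon)&=\mathbb E_{\mathbb R}\big[\big(B(N_T^\varepsilon-yG_T)+yF_T\big)(1+N_T^y)\big].\end{aligned}$$

Substituting the minimizers into (9) gives

$$\begin{aligned}x^2\mathcal A^*(\Delta x/x,\varepsilon)&=a(x,x)\Delta x^2+2a(x,\varepsilon)\Delta x\,\varepsilon+a(\varepsilon,\varepsilon)\varepsilon^2,\\ y^2\mathcal B^*(\Delta y/y,\varepsilon)&=b(y,y)\Delta y^2+2b(y,\varepsilon)\Delta y\,\varepsilon+b(\varepsilon,\varepsilon)\varepsilon^2.\end{aligned} \tag{10}$$

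### 4.3. Second-order expansions of the value functions

**Theorem 4.6.** *In the model of Section 2, let Assumptions 2.1, 2.2 and 4.1–4.4 hold. Then $u(\cdot,\varepsilon)$ and $v(\cdot,\varepsilon)$ are finite on $(0,\infty)$ for all $\varepsilon$ near $0$. We have $\mu:=\mathbb E_{\mathbb R}[F_T]=\mathbb E_{\mathbb R}[G_T]$, and*

$$\begin{aligned}u(x+\Delta x,\varepsilon)={}&u(x,0)+y\Delta x+xy\mu\varepsilon\\&-\frac y{2x}\big(a(x,x)\Delta x^2+2a(x,\varepsilon)\Delta x\,\varepsilon+a(\varepsilon,\varepsilon)\varepsilon^2\big)+o(\Delta x^2+\varepsilon^2),\end{aligned} \tag{11}$$

$$\begin{aligned}v(y+\Delta y,\varepsilon)={}&v(y,0)-x\Delta y+xy\mu\varepsilon\\&+\frac x{2y}\big(b(y,y)\Delta y^2+2b(y,\varepsilon)\Delta y\,\varepsilon+b(\varepsilon,\varepsilon)\varepsilon^2\big)+o(\Delta y^2+\varepsilon^2).\end{aligned} \tag{12}$$

### 4.4. Corrections to the optimizers and the strategies

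The same proof gives the counterparts of [MS21, Theorems 4.16 and 4.18].

**Corollary 4.7.** *Assume the hypotheses of Theorem 4.6.*

*(i) The optimizers satisfy, in probability,*

$$\widehat X_T(x+\Delta x,\varepsilon)=\frac{X_T}x\big(x+\Delta x(1+M^x_T)+\varepsilon(M^\varepsilon_T+xF_T)\big)+o(|\Delta x|+|\varepsilon|),$$

$$\widehat Y_T(y+\Delta y,\varepsilon)=\frac{Y_T}y\big(y+\Delta y(1+N^y_T)+\varepsilon(N^\varepsilon_T-yG_T)\big)+o(|\Delta y|+|\varepsilon|).$$

*(ii) There are bounded predictable processes $\pi^{x,k},\pi^{\varepsilon,k}$ whose integrals with respect to $R^\pi$ tend to $M^x/x$ and $M^\varepsilon/x$ in $\mathcal H^2_0$. For a suitable $k=k(\Delta x,\varepsilon)$, the proportions $\pi+\Delta x\,\pi^{x,k}+\varepsilon\pi^{\varepsilon,k}$ are admissible near the origin and attain $u(x+\Delta x,\varepsilon)$ up to $o(\Delta x^2+\varepsilon^2)$.*

## 5. Proofs of the expansion theorems

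Besides the basic calculus in [JS03], we use two published facts.

**(F1)** [Jac80, Proposition 2]. If $W$ is special with drift $D$, and $\theta\cdot W$ exists and is special, then $\theta\cdot W$ has drift $\theta\cdot D$.

**(F2)** [AS94, Corollaire 3.5]. An integral with respect to a local martingale, if bounded below, is a local martingale and hence a supermartingale.

### 5.1. Preliminary results

If $|\Delta W|\le c$, then $[\Gamma_HW]\le2[W]+2c^2[H]$. So $[\Gamma_HW]$ is locally $\mathbb P$-integrable and $\Gamma_HW$ is special. By (F1),

$$\theta\cdot M^H\text{ has bounded jumps}\quad\Longrightarrow\quad\theta\cdot M\in\mathcal H^2_{loc}(\mathbb P). \tag{13}$$

In particular $g\cdot M\in\mathcal H^2_{loc}(\mathbb P)$. By Assumption 4.3, $P$ is the sum of $\pi\cdot M\in\mathcal H^2_{loc}(\mathbb P)$ and a continuous process of finite variation. Thus $C=\langle\pi\cdot M,g\cdot M\rangle$ is well defined.

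**Lemma 5.1.**

*(i) Under $\mathbb R$, $R^\pi$ is a local martingale and $\widetilde R^\pi$ has drift $(\Sigma g)\cdot\kappa$. The processes $F-C$ and $G-C$ belong to $\mathcal H^2_0=\mathcal M^2\oplus\mathcal N^2$. In particular, $F_T$, $G_T$ and $C_T$ are square-integrable with common mean $\mu$.*

*(ii) We have $T_1+T_2=-2\mathbb E_{\mathbb R}[F_TG_T]$. For $m=\alpha\cdot R^\pi\in\mathcal M^2$,*

$$\mathbb E_{\mathbb R}[m_T(G_T-C_T)]=\mathbb E_{\mathbb R}[(\alpha^\top\Sigma g)\cdot\kappa_T].$$

*(iii) If $N\in\mathcal N^2$ has bounded jumps, then $J=\Gamma_HN$ is in $\mathcal H^2_{loc}(\mathbb P)$ and is orthogonal to $M$. Moreover, $\langle M^\perp,J\rangle=(\Sigma\gamma)\cdot\kappa$ for a predictable $\gamma$ that depends linearly on $N$.*

*Proof.* By (G) and (6), each process in the left column has, under $\mathbb R$, the drift that its image under $\Gamma$ has under $\mathbb P$.

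| $W$ | $\Gamma W$ | drift |
|---|---|---|
| $R^\pi$ | $R+[R,H]$ | $0$ |
| $\widetilde R^\pi$ | $\widetilde R+[\widetilde R,H]$ | $(\Sigma\zeta-\phi\Sigma\lambda+\nu\Sigma\beta)\cdot\kappa=(\Sigma g)\cdot\kappa$ |
| $G$ | $g\cdot M+[g\cdot M,\pi\cdot M]$ | $C$ |
| $[R^\pi,G]$ | $[M,g\cdot M]$ | $(\Sigma g)\cdot\kappa$ |
| $[\widetilde R^\pi,G]$ | $[\phi\cdot M+M^\perp,g\cdot M]$ | $(\phi\Sigma g)\cdot\kappa$ |

(i) The process $F$ has bounded jumps, so it has drift $C$ by (F1). The local martingales $F-C$ and $G-C$ have the integrable brackets $[F]$ and $[G]$, and so lie in $\mathcal H^2_0$. The space $\mathcal M^2$ is the stable subspace generated by the locally bounded local martingale $\rho\cdot R^\pi$. The Kunita–Watanabe decomposition gives the direct sum.

(ii) The brackets $[m,G-C]=\alpha\cdot[R^\pi,G]$ and $[F-C,G-C]=\pi\cdot[\widetilde R^\pi,G]$ have integrable variation. By (F1) and the table, their compensators are $(\alpha^\top\Sigma g)\cdot\kappa$ and $(\pi^\top\phi\Sigma g)\cdot\kappa$. The first gives the formula for $m$. The second gives

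$$\mathbb E_{\mathbb R}[(F_T-C_T)(G_T-C_T)]=\mathbb E_{\mathbb R}[(\pi^\top\phi\Sigma g)\cdot\kappa_T].$$

By (7), this is the stated identity for $T_1+T_2$.

(iii) As noted before (13), $[J]$ is locally $\mathbb P$-integrable. So $[M,J]$ and $[\pi\cdot M,J]$ are special. Since $N\in\mathcal N^2$, the process $[\rho\cdot R^\pi,N]$ is an $\mathbb R$-local martingale. Its image $\rho\cdot[M,J]$ under $\Gamma$ therefore has zero $\mathbb P$-drift. By (F1), so do $[M,J]$ and $[\pi\cdot M,J]$. Hence $J=\Gamma N-[J,\pi\cdot M]$ is a $\mathbb P$-local martingale orthogonal to $M$. Finally, $\langle M^\perp,J\rangle\ll\kappa$ by the Kunita–Watanabe inequality, and $\Sigma$ is invertible. ∎

*Approximating sets.* Fix distinct small numbers $\varepsilon_1,\dots,\varepsilon_d$ covered by Assumption 4.4, with Lagrange interpolation polynomials $\ell_j$. By Cramer's rule, $\det(I+\varepsilon\phi)\Psi^\varepsilon$ is a polynomial in $\varepsilon$ of degree less than $d$. Hence

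$$\Psi^\varepsilon=\sum_{j=1}^dw_j^\varepsilon\,\Psi^{\varepsilon_j},\qquad w_j^\varepsilon=\ell_j(\varepsilon)\frac{\det(I+\varepsilon_j\phi)}{\det(I+\varepsilon\phi)}. \tag{14}$$

The scalar predictable processes $w_j^\varepsilon$ are uniformly bounded for small $\varepsilon$ and converge to $w_j^0$ as $\varepsilon\to0$. Define two vector spaces:

- $\mathcal M_b$ consists of the bounded predictable $\alpha$ for which $[\alpha\cdot R^\pi]$, $[\alpha\cdot\widetilde R^\pi]$ and $(\alpha^\top\Sigma g)\cdot\kappa$ are bounded.
- $\mathcal N_b$ consists of the $N\in\mathcal N^2$ for which $[N]$ is bounded and each $(\Psi^{\varepsilon_j}\gamma)\cdot M^H$ exists and has a bounded bracket.

By Lemma A.1, the integrals $\alpha\cdot R^\pi$ with $\alpha\in\mathcal M_b$ are dense in $\mathcal M^2$, and $\mathcal N_b$ is dense in $\mathcal N^2$.

*Orders of magnitude.* From now on, objects depend on $z=(p,\varepsilon)\to0$. For random variables, write $f=\mathcal O(z)$ if

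$$\limsup_{z\to0}\mathbb E_{\mathbb R}\big[e^{c|f|/|z|}\big]<\infty\quad\text{for some }c>0.$$

In that case $|f/|z||^ne^{n|f|}$ is uniformly integrable near $z=0$, for each $n$. This justifies every passage from expansions in probability to expectations below. Write $f\simeq\xi$ if $f=\mathcal O(z)$, $\xi$ is a linear function of $z$ with values in $L^2(\mathbb R)$, and $(f-\xi)/|z|\to0$ in probability.

Call a family $W$ of semimartingales null at zero *small* if $|\Delta W|\le\mathrm{const}\,|z|$ and $[W]_T/|z|=\mathcal O(z)$. Sums and brackets of small families are small. So are integrals of uniformly bounded scalar predictable processes with respect to them. The next estimate is standard; compare [MS21, Lemma 5.1].

**Lemma 5.2.** *Let $W$ be small. If $W_T\simeq\xi$, then $\log\mathcal E(W)_T\simeq\xi$. If $W$ is an $\mathbb R$-local martingale, then $W_T=\mathcal O(z)$, and $\mathbb E_{\mathbb R}[\mathcal E(W)_T]=1$ near $z=0$.*

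*Proof.* If $|\Delta W|\le\frac12$, then $W-[W]\le\log\mathcal E(W)\le W$. This proves the first claim.

For a local martingale $W$ with $|\Delta W|\le\frac14$, the same inequality gives $e^W\le\mathcal E(2W)^{1/2}e^{2[W]}$. Since $\mathcal E(2W)$ is a supermartingale, the Cauchy–Schwarz inequality yields

$$\mathbb E_{\mathbb R}[e^{W_\tau}]\le\mathbb E_{\mathbb R}[e^{4[W]_T}]^{1/2}$$

for every stopping time $\tau\le T$. Applied to $\pm cW/|z|$ with small $c$, this gives $W_T=\mathcal O(z)$. Applied to $2W$, it bounds $\mathcal E(W)_\tau$ in $L^2$ uniformly in $\tau$. So $\mathcal E(W)$ is a martingale. ∎

**Lemma 5.3.** *If $s\simeq\xi$ and $s'\simeq\eta$, then*

$$\mathbb E[U(X_Te^s)]=u(x,0)+xy\,\mathbb E_{\mathbb R}\big[e^s-1-\tfrac12A\xi^2\big]+o(|z|^2),$$

$$\mathbb E[V(Y_Te^{s'})]=v(y,0)-xy\,\mathbb E_{\mathbb R}\big[e^{s'}-1-\tfrac12B\eta^2\big]+o(|z|^2).$$

*For all $z$ near $0$, $V(cY_Te^{s'})$ is $\mathbb P$-integrable for every $c>0$.*

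*Proof.* By (4), $U(X_Te^s)=U(X_T)+X_TY_T\,(e^s-1-r(s))$, where

$$r(s)=\int_0^se^t\Big(1-\exp\Big(-\int_0^tA(X_Te^w)\,dw\Big)\Big)dt.$$

We have $r(s)/s^2\to A/2$ as $s\to0$, and $|r(s)|\le c_2s^2e^{(1+c_2)|s|}$. Uniform integrability gives the first formula. The second follows by using $-V$ in place of $U$, since $-V'(Y_T)=X_T$ and $-V$ has relative risk aversion $B(\cdot)$. The bound on the remainder, applied at $s'+\log c$, gives the last claim. ∎

### 5.2. The primal candidate

In this subsection and the next, a number $q$ and elements $\alpha\in\mathcal M_b$ and $N\in\mathcal N_b$ are arbitrary linear functions of $z$. We put $m=\alpha\cdot R^\pi$ and define $\xi,\eta$ by (8). Set

$$K=m+\varepsilon F+\varepsilon\,\alpha\cdot\widetilde R^\pi,\qquad \widetilde X=(1+p)X\mathcal E(K).$$

**Lemma 5.4.** *Near $z=0$, we have $\widetilde X\in\mathcal X(x(1+p),\varepsilon)$ and $s:=\log(\widetilde X_T/X_T)\simeq\xi$. Moreover,*

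$$\mathbb E[U(\widetilde X_T)]=u(x,0)+xy\big(p+\varepsilon\mu-\tfrac12\mathcal A(p,\varepsilon;m)\big)+o(|z|^2). \tag{15}$$

*Proof.* The family $K$ is small, so $\widetilde X>0$ near $z=0$. By (5), $\widetilde X=x(1+p)\mathcal E((\pi+\alpha)\cdot R^\varepsilon)$, which is a wealth process.

By Lemma 5.1(i), $K$ has the continuous $\mathbb R$-drift

$$D=\varepsilon C+\varepsilon(\alpha^\top\Sigma g)\cdot\kappa.$$

Apply Lemma 5.2 to the small local martingales $\varepsilon(F-C)$ and $K-D$. Since $\varepsilon F_T=\mathcal O(z)$, we obtain in turn $D_T\simeq\varepsilon C_T$, $K_T\simeq m_T+\varepsilon F_T$, and $s\simeq\xi$. As $\mathcal E(K)e^{-D}=\mathcal E(K-D)$, we also obtain the first martingale identity,

$$\mathbb E_{\mathbb R}[e^{s-D_T}]=1+p.$$

Consequently,

$$\begin{aligned}\mathbb E_{\mathbb R}[e^s-1]&=p+\mathbb E_{\mathbb R}\big[e^s(1-e^{-D_T})\big]\\ &=p+\mathbb E_{\mathbb R}\big[D_T+\varepsilon\xi C_T-\tfrac12\varepsilon^2C_T^2\big]+o(|z|^2)\\ &=p+\varepsilon\mu+\varepsilon\,\mathbb E_{\mathbb R}[(p+m_T)G_T]-\tfrac12\varepsilon^2T_1+o(|z|^2).\end{aligned}$$

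The last step uses (7), (8), and the formula $\mathbb E_{\mathbb R}[D_T]=\varepsilon\mu+\varepsilon\mathbb E_{\mathbb R}[m_T(G_T-C_T)]$ from Lemma 5.1. Now Lemma 5.3 gives (15). ∎

### 5.3. The dual candidate

Take $J$ and $\gamma$ from Lemma 5.1(iii), and set

$$h=\varepsilon\Psi^\varepsilon(g+\gamma),\qquad \Lambda=N-h\cdot M^H,\qquad \widetilde Y=(1+q)Y\mathcal E(\Lambda).$$

**Lemma 5.5.** *Near $z=0$, we have $\widetilde Y\in\mathcal Y(y(1+q),\varepsilon)$ and $s':=\log(\widetilde Y_T/Y_T)\simeq\eta$. Moreover,*

$$\mathbb E[V(\widetilde Y_T)]+xy(1+p)(1+q)-\mathbb E[U(\widetilde X_T)]=\frac{xy}2\,\mathbb E_{\mathbb R}\big[B(A\xi+\eta)^2\big]+o(|z|^2). \tag{16}$$

*Proof.* By (14),

$$h\cdot M^H=\varepsilon\sum_jw_j^\varepsilon\cdot\big((\Psi^{\varepsilon_j}g)\cdot M^H+(\Psi^{\varepsilon_j}\gamma)\cdot M^H\big).$$

Assumption 4.4 and the definition of $\mathcal N_b$ show that this family is small, and so is $\Lambda$. Since $\gamma$ is linear in $z$, dominated convergence for stochastic integrals gives $\Lambda_T=N_T-\varepsilon G_T+o(|z|)$ in probability.

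By (5), $\widetilde Y=y(1+q)\mathcal E(H')>0$, where $H'=H+J-h\cdot M$. This process is in $\mathcal H^2_{loc}(\mathbb P)$ by Lemma 5.1(iii) and (13). The $\mathbb P$-drift of $R^\varepsilon+[R^\varepsilon,H']$ has $\kappa$-density

$$\varepsilon\Sigma g+\varepsilon\Sigma\gamma-(I+\varepsilon\phi)\Sigma h=0.$$

For any wealth process $X'=x'+\theta\cdot R^\varepsilon\ge0$,

$$d(X'\widetilde Y)=X'_-\,d\widetilde Y+\widetilde Y_-\,\theta^\top d\big(R^\varepsilon+[R^\varepsilon,H']\big).$$

By (F2), $X'\widetilde Y$ is a local martingale and a supermartingale. Hence $\widetilde Y\in\mathcal Y(y(1+q),\varepsilon)$.

Taking $X'=\widetilde X$ shows that $\mathcal E(K)\mathcal E(\Lambda)=\mathcal E(W)$ is an $\mathbb R$-local martingale, where $W=K+\Lambda+[K,\Lambda]$. So $W$ is a small $\mathbb R$-local martingale. By Lemma 5.2,

$$\Lambda_T=W_T-K_T-[K,\Lambda]_T=\mathcal O(z),$$

and therefore $s'\simeq\eta$. That lemma also gives the second martingale identity,

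$$\mathbb E_{\mathbb R}[e^{s+s'}]=(1+p)(1+q).$$

By this identity, Lemma 5.3 and (4), the left side of (16) equals

$$xy\,\mathbb E_{\mathbb R}\big[(e^s-1)(e^{s'}-1)+\tfrac12A\xi^2+\tfrac12B\eta^2\big]+o(|z|^2).$$

The product may be replaced by $\xi\eta$ with an error $o(|z|^2)$. Since $AB=1$, this is (16). ∎

### 5.4. Closing the duality gap

*Proof of Theorem 4.6.* Expand $\mathbb E_{\mathbb R}[\xi\eta]$ using (8), the orthogonality of $m$ and $N$, and $T_1+T_2=-2\mathbb E_{\mathbb R}[F_TG_T]$. This gives, for all values of the arguments,

$$\mathcal A(p,\varepsilon;m)+\mathcal B(q,\varepsilon;N)+2pq=\mathbb E_{\mathbb R}\big[B(A\xi+\eta)^2\big]. \tag{17}$$

Given $z=(p,\varepsilon)$, let $\widehat m$ minimize $\mathcal A$, and let $\widehat\xi$ be the corresponding variable in (8). The first-order condition says that $\varepsilon G_T-A\widehat\xi$ is orthogonal to $\mathcal M^2$. Hence

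$$\varepsilon G_T-A\widehat\xi=q+\widehat N_T,$$

where the number $q$ and $\widehat N\in\mathcal N^2$ are linear in $z$. For this choice the right side of (17) vanishes. So $\widehat N$ minimizes $\mathcal B(q,\varepsilon;\cdot)$, and

$$A\widehat\xi+\widehat\eta=0,\qquad \mathcal A^*(p,\varepsilon)+\mathcal B^*(q,\varepsilon)+2pq=0. \tag{18}$$

At $\varepsilon=0$ we have $q=-\mathbb E_{\mathbb R}[A\widehat\xi(1+M^x_T)]=-a(x,x)p$, and $a(x,x)\ge c_1$. Thus $(p,\varepsilon)\mapsto(q,\varepsilon)$ is a linear bijection.

Fix $k\in\mathbb N$. Apply Lemma A.1 at $z=(1,0)$ and $z=(0,1)$, and extend linearly. This gives $\alpha\in\mathcal M_b$ and $N\in\mathcal N_b$, linear in $z$, such that $m=\alpha\cdot R^\pi$ and $N$ are within $|z|/k$ of $\widehat m$ and $\widehat N$ in $\mathcal H^2_0$. For the corresponding candidates, (3) gives

$$\begin{aligned}\mathbb E[U(\widetilde X_T)]\le u(x(1+p),\varepsilon)&\le v(y(1+q),\varepsilon)+xy(1+p)(1+q)\\&\le\mathbb E[V(\widetilde Y_T)]+xy(1+p)(1+q).\end{aligned} \tag{19}$$

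By (15), (16) and (18), both ends of this chain equal

$$u(x,0)+xy\big(p+\varepsilon\mu-\tfrac12\mathcal A^*(p,\varepsilon)\big)$$

up to an error of at most $c|z|^2/k+o(|z|^2)$, with $c$ independent of $k$. Let $z\to0$ and then $k\to\infty$. The two middle terms, which do not depend on $k$, have this value up to $o(|z|^2)$.

For the first middle term this is (11), by (10) with $p=\Delta x/x$. For the second, (4) and (18) give

$$v(y(1+q),\varepsilon)=v(y,0)+xy\big(-q+\varepsilon\mu+\tfrac12\mathcal B^*(q,\varepsilon)\big)+o(|z|^2).$$

This is (12), by (10) with $q=\Delta y/y$ and the bijection above.

Finally, take $k=1$ and $p=0$. For small $\varepsilon$, Lemma 5.3 shows that $V(c\widetilde Y_T)$ is integrable for every $c>0$. Hence $v(\cdot,\varepsilon)<\infty$, and (3) shows that both value functions are finite. ∎

*Proof of Corollary 4.7.* Let $k=k(z)\to\infty$ so slowly that the candidates remain admissible, the gap in (19) is $o(|z|^2)$, and $s'-\widehat\eta$ and $s-\widehat\xi$ are $o(|z|)$ in probability. This proves (ii), since $\widetilde X$ uses the proportions $\pi+\alpha$.

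The perturbed models have strictly positive deflators and finite values, so their optimizers exist as in Section 2.3. Let $\widehat X=\widehat X(x(1+p),\varepsilon)$ and $b=-V'(\widetilde Y_T)$. Consider the nonnegative random variable

$$V(\widetilde Y_T)+\widehat X_T\widetilde Y_T-U(\widehat X_T)=U(b)+U'(b)(\widehat X_T-b)-U(\widehat X_T).$$

Its expectation is at most the gap in (19). On the event $\{X_T/2\le b\le2X_T\}$, whose probability tends to one, it is at least

$$\tfrac12\Big(\min_{[X_T/4,\,3X_T]}|U''|\Big)\min\big(|\widehat X_T-b|,X_T/4\big)^2.$$

Hence, in probability and by (18),

$$\widehat X_T=b+o(|z|)=X_T(1-B\widehat\eta)+o(|z|)=X_T(1+\widehat\xi)+o(|z|).$$

Exchanging the roles of $U$ and $-V$ gives $\widehat Y_T=Y_T(1+\widehat\eta)+o(|z|)$. These are the formulas in (i). ∎

## 6. Example: Assumption 4.4 cannot be omitted

Let $W^{(1)},W^{(2)}$ be independent Brownian motions, $\delta_t=\exp(-(W_t^{(1)})^4)$, and $U=\log$. Take $M^\perp=0$ and

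$$M=\begin{pmatrix}W^{(1)}\\ \sqrt\delta\cdot W^{(2)}\end{pmatrix},\qquad\lambda=\begin{pmatrix}0\\1\end{pmatrix},\qquad\zeta=\begin{pmatrix}1\\0\end{pmatrix},\qquad\phi=\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$

Then $\Sigma=\operatorname{diag}(1,\delta)/(1+\delta)$ is continuous and invertible, and $|\zeta|=|\lambda|$. The base optimizers are given by $\pi=\lambda$ and $Y=1/X=y\mathcal E(-\lambda\cdot M)$. Hence $\mathbb R=\mathbb P$, and the base value functions are finite because $\delta\le1$.

Since $\phi\Sigma\lambda=0$, we have $g=\zeta$ and $F=G=W^{(1)}$. All processes are continuous, and hence sigma-bounded. Thus every hypothesis of [MS21, Theorems 4.11 and 4.15] holds.

The perturbed returns are $R^{\varepsilon,(1)}_t=W^{(1)}_t+\varepsilon t$ and $R^{\varepsilon,(2)}=R^{(2)}+\varepsilon W^{(1)}$. Therefore

$$d\big(R^{\varepsilon,(2)}-\varepsilon R^{\varepsilon,(1)}\big)=\sqrt\delta\,dW^{(2)}+(\delta-\varepsilon^2)\,dt.$$

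Use the bounded proportions $\vartheta\,(-\varepsilon,1)^\top$, where $\vartheta=(1-\varepsilon^2/\delta)\mathbf 1_{\{\delta\ge1/k\}}$. They give

$$u(x,\varepsilon)\ge\log x+\frac12\,\mathbb E\int_0^T\frac{(\delta_t-\varepsilon^2)^2}{\delta_t}\mathbf 1_{\{\delta_t\ge1/k\}}\,dt.$$

We have $\mathbb E[1/\delta_t]=\infty$ for $t>0$. Letting $k\to\infty$ shows that $u(x,\varepsilon)=\infty$ for every $\varepsilon\ne0$. By (3), $v(y,\varepsilon)=\infty$ as well.

Here $\Psi^\varepsilon g=(1,-\varepsilon/\delta)^\top$. Thus $[(\Psi^\varepsilon g)\cdot M^H]_T=T+\varepsilon^2\int_0^T\delta_t^{-1}dt$ is not integrable, although $[G]_T=T$. The step that fails in [MS21] is its inequality (108): boundedness of $\phi$ does not control $\Sigma^{-1}\phi\Sigma$.

## Appendix: the approximating sets

The following lemma refines [KS06a, Lemma 6].

**Lemma A.1.** *The set $\{\alpha\cdot R^\pi:\alpha\in\mathcal M_b\}$ is dense in $\mathcal M^2$, and $\mathcal N_b$ is dense in $\mathcal N^2$.*

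*Proof.* For a predictable vector process $\theta$, let $E=\{|\theta|\le k\rho\}$. The integrals of $\mathbf 1_E\theta$ with respect to $R^\pi$, $\widetilde R^\pi$ and $M^H$ have locally bounded jumps. So these integrals and their brackets are locally bounded.

To *cut* a martingale $W\in\mathcal H^2_0$ along $\theta$ means to replace it by $\mathbf 1_E\cdot W$ with $k$ large, and then to stop it far along a localizing sequence. Cutting preserves $\mathcal M^2$ and $\mathcal N^2$, and changes $W$ arbitrarily little in $\mathcal H^2_0$.

Cutting $\alpha\cdot R^\pi\in\mathcal M^2$ along $\alpha$ proves the first claim.

Given $N\in\mathcal N^2$, choose a bounded $W\in\mathcal H^2_0$ close to $N$. Decompose $W=\alpha\cdot R^\pi+N'$ with $N'\in\mathcal N^2$. Then $N'$ is at least as close to $N$ as $W$ is. Cutting $N'=W-\alpha\cdot R^\pi$ along $\alpha$ makes it bounded. Lemma 5.1(iii) now supplies its process $\gamma$. A further cut multiplies $\gamma$ by the indicator of the set retained. Cutting along each of $\Psi^{\varepsilon_1}\gamma,\dots,\Psi^{\varepsilon_d}\gamma$ therefore produces an element of $\mathcal N_b$. ∎
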